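# Log-Concave Chains Can Be Harder than Their Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulating noisy measurements reduces sampling from $e^{-f}$ to a sequence of log-concave problems, provided the smoothed score can be computed from $f$. We prove that this proviso can fail on targets that were easy to begin with. There are densities in $\mathbb R^d$ with bounded Hessian, bounded log-Sobolev constant and known normalizing constant whose smoothed score cannot be estimated to constant relative accuracy with fewer than $d^{\Omega(\log d)}$ queries. If the Poincaré constant may be $O(\log d)$, the lower bound becomes $e^{\Omega(d/\log d)}$ and holds on a fixed interval of noise levels. Langevin MCMC samples both families in polynomial time. The bounds are unconditional, and they allow exact gradients, exact samples and unlimited computation. An upper bound shows that hardness on a fixed interval is impossible when the log-Sobolev constant is bounded.

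## 1 Introduction

A common strategy for sampling from an unnormalized density $p(x)=e^{-f(x)}/Z$ is to sample smoother densities first. Saremi, Park and Bach (2024) gave this strategy a particularly clean form. Take measurements $Y_t=X+N_t$ with independent $N_t\sim\mathcal N(0,\sigma^2I)$, and generate them one at a time:
$$p(y_{1:m})=p(y_1)\prod_{t=2}^m p(y_t|y_{1:t-1}).\tag{1.1}$$
We call the factors **links**. For large $\sigma$ every link is strongly log-concave, and the running mean converges to a sample from $p$.

That work ends with two questions. Is the log-concave strategy optimal? How can the scores of the links be estimated from $f$? For general $f$ the scores must be expensive, because sampling is. What remains to be decided is whether **smoothing can create difficulty** that the target did not have. The same question arises for every diffusion-based Monte Carlo method.

We show that it can. The score of a link is a posterior mean, and conditioning on a measurement can break a well-connected density into many distant pieces. Deciding which piece matters then becomes a search problem.

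The contributions, in order of appearance, are the following:

- In Section 2 we define the query model and show how hardness of denoising passes to the links.
- Section 3 proves a **superpolynomial** lower bound, $d^{\Omega(\log d)}$, at **bounded condition number** (Theorem 1). Up to exponentially small error, the target is a Gaussian passed through one bi-Lipschitz coupling layer.
- Section 4 proves a **nearly exponential** lower bound, $e^{\Omega(d/\log d)}$, with Poincaré constant $O(\log d)$ (Theorem 2). The bound is $e^{\Omega(d)}$ if the Poincaré constant may be any small power of $d$.
- Section 5 gives an **upper bound** that separates the two regimes (Theorem 3).

### 1.1 Related Work

**Reductions to log-concave sampling** grew out of walk-jump sampling (Saremi and Hyvärinen, 2019). Further reductions are due to Huang et al. (2024b) and Wainwright (2026). They take the smoothed score as given. Huang et al. (2024a) and Grenioux et al. (2024) estimate it from $f$ by Monte Carlo. He and Zhang (2025) prove exponential query lower bounds for smooth targets, but on their instances sampling itself is hard.

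The closest work concerns **targets that are easy to sample and hard to denoise**. Ghio et al. (2024) used statistical physics to predict regimes where Langevin dynamics succeeds and diffusions fail. Montanari and Vu (2025) proved failures of diffusion sampling, assuming a conjectured information-computation gap. Song (2024) proved cryptographic hardness of learning scores from samples. Our results differ in three ways: **(I)** they assume no conjecture, at the price of working in an oracle model; **(II)** the algorithm knows the density as well as samples; **(III)** plain Langevin MCMC provably mixes on the target.

Baliga (2026) shows that $d^{\Theta(\log d)}$ **samples** are needed to learn the score of a strongly log-concave law at a fixed noise level, to total squared error one. The exponent in Theorem 1 has the same origin: constant noise erases features of degree much larger than $\log d$. On that class, however, queries to $f$ make the problem polynomial. Our bound holds with such queries and at squared error of order $d$.

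We borrow several **techniques**. Random codes with a narrow critical window were used by Xun and Price (2026), in the converse setting where scores are given. We also use overlap gaps (Gamarnik, 2021), a variant of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), flat tori with no short dual vectors (Khot and Naor, 2006), and the Lyapunov approach to Poincaré inequalities (Bakry et al., 2008).

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines, and $d$ is always sufficiently large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert norms, $B(x,r)$ for a ball, and $\gamma$ for the standard Gaussian measure. The Poincaré and log-Sobolev constants $C_{\rm P}$ and $C_{\rm LS}$ are the least constants in $\operatorname{Var}g\le C_{\rm P}\mathbb E|\nabla g|^2$ and $\operatorname{Ent}g^2\le2C_{\rm LS}\mathbb E|\nabla g|^2$. We use the cutoff
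$$\chi(u)=\big(1-(u-1)_+^3\big)_+^3 .$$
It is $C^2$, nonincreasing and log-concave. It equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

## 2 The cost of a link

**Definition 1 (Regular energy).** A $C^2$ function $f$ is *regular* if $\|\nabla^2f\|\le C$ and
$$f(x)=\tfrac\alpha2|x-x_0|^2+h(x),\qquad 1\le\alpha\le C,\quad |x_0|\le 2\sqrt d,\quad |h|\le Cd,\quad|\nabla h|\le C\sqrt d .$$

**Proposition 1.** *Let $f$ be regular.*

1. *If $\sigma^2\ge Cd$, every link satisfies $\frac1{2\sigma^2}I\preccurlyeq-\nabla^2_{y_t}\log p(y_t|y_{1:t-1})\preccurlyeq\frac1{\sigma^2}I$.*
2. *We have $C_{\rm LS}\le 4+Cd\,C_{\rm P}$. Unadjusted Langevin MCMC started from $\gamma$ reaches KL divergence $\varepsilon$ in $O(C_{\rm LS}^2\,d\,\varepsilon^{-1}\log(d/\varepsilon))$ steps.*

The proof is in Appendix A.

A **query** at $x$ returns $f(x)$, $\nabla f(x)$ and a fresh exact sample from $p$. Algorithms may be adaptive and randomized, and only queries are counted.

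**Definition 2 (Hard noise level).** Let $f$ be random. Given $f$, let $X\sim p$ and $Y=X+sG$ with $G\sim\gamma$. We call $f$ *$Q$-hard at level $s$* if every algorithm that receives $Y$ and makes at most $Q$ queries outputs $\hat x$ with
$$\mathbb P\big(|\hat x-\mathbb E[X|Y]|^2\ge cd\big)\ge0.9 .$$
The conditional expectation is computed with $f$ known.

The smoothed score is $(\mathbb E[X|y]-y)/s^2$, and its mean square is at most $d/s^2$. For $s$ of order one, Definition 2 therefore rules out a small constant relative error.

**Proposition 2.** *Let $f$ be regular and $Q$-hard at every level in an interval $\mathcal I\subset[1,C]$ of length $|\mathcal I|\ge d^{-1/2}$. Let $\sigma^2\ge Cd$ and $m\ge\sigma^2+1$.*

1. *If $\hat g_t$ estimates $g_t=\nabla_{y_t}\log p(y_t|y_{1:t-1})$ with at most $Q$ queries, then $\sum_t\sigma^2\,\mathbb E|\hat g_t-g_t|^2\ge cd|\mathcal I|$.*
2. *If $r_t(\cdot|y_{1:t-1})$ can be sampled with at most $cQ/\sigma^2$ queries, then $\sum_t\mathbb E\,{\rm KL}\big(r_t(\cdot|Y_{1:t-1})\,\|\,p(\cdot|Y_{1:t-1})\big)\ge cd|\mathcal I|$.*

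*Proof.* The mean $\overline Y_{1:t}$ is one measurement at level $\sigma/\sqrt t$. It is sufficient, so $Y_{1:t}$ can be simulated from it. At least $c\sigma^2|\mathcal I|$ indices $t<m$ have $\sigma/\sqrt t\in\mathcal I$. Since $g_t=(\mathbb E[X|y_{1:t}]-y_t)/\sigma^2$, each contributes $cd/\sigma^2$ to the first sum.

The next link has mean $\mathbb E[X|y_{1:t}]$ and covariance at most $2\sigma^2I$. By Talagrand's inequality, its 2-Wasserstein distance to $r_{t+1}$ satisfies $W_2^2\le4\sigma^2{\rm KL}$. The average of $N$ draws from $r_{t+1}$ thus estimates that mean with squared error at most $8\sigma^2{\rm KL}+4\sigma^2d/N$. Taking $N=\lceil C\sigma^2\rceil$ gives $\mathbb E\,{\rm KL}\ge cd/\sigma^2$ for each of these indices. ∎

## 3 A lower bound at bounded condition number

**Theorem 1 (Well-conditioned target, intractable links).** *There are a random regular energy $f$ with $C_{\rm LS}\le C$, and a deterministic interval $\mathcal I\subset[1,C]$ of length $cd^{-1/3}$, such that $f$ is $d^{c\log d}$-hard at every level in $\mathcal I$. Moreover, $Z=(2\pi)^{d/2}(1+O(e^{-cd}))$.*

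Langevin MCMC samples this target in $O(d\log d)$ steps. The links have condition number at most $2$. Yet by Proposition 2, any implementation with polynomially many queries has total error $\Omega(d^{2/3})$.

### 3.1 A code and a tag

The target has three blocks: a Gaussian vector $W$, a *code* $F_0(W)$ and a *tag* $F_1(W)$. The code is known to the algorithm. At a critical noise level it narrows $W$ down to about $e^{d^{2/3}}$ distant candidates. The tag identifies the right candidate, but it is too complex to learn.

Let $\Phi(x)=e^{-|x|^2/2}\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$ in the symmetric Fock space over $\mathbb R^n$. Put $\Phi_T(w)=\Phi(\sqrt{T/n}\,w)$, so that
$$K_T(w,w'):=\langle\Phi_T(w),\Phi_T(w')\rangle=e^{-T|w-w'|^2/2n}.$$
Fix $\rho^2=1/4000$ and then a large constant $T_0$. Set
$$n=\lfloor d/T_0\rfloor,\qquad D=d-2n,\qquad T=400\log n,\qquad a=T^{-2}.$$
Let $\mathsf G_0$ and $\mathsf G_1$ consist of $D$ and $n$ independent isonormal Gaussian processes. Define
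$$F_0(w)=10\,\chi\Big(\frac{|w|}{3\sqrt n}\Big)\mathsf G_0\Phi_{T_0}(w),\qquad F_1(w)=a\,\chi\Big(\frac{|w|}{3\sqrt n}\Big)\mathsf G_1\Phi_T(w).$$
With $F=(F_0,F_1)$ and a large constant $R$, the energy on $\mathbb R^n\times\mathbb R^{D+n}$ is
$$f(w,u)=\tfrac12|w|^2+\tfrac12\Big|u-\chi\Big(\frac{|u|}{R\sqrt n}\Big)F(w)\Big|^2.\tag{3.1}$$

**Lemma 1.** *With probability $1-o(1)$,*
$$\sup_w\|\nabla^jF_i(w)\|\le Cn^{(1-j)/2}\qquad(i=0,1,\quad j=0,1,2).\tag{3.2}$$
*When (3.2) holds, $f$ is regular, $C_{\rm LS}\le C$, and $Z=(2\pi)^{d/2}(1+O(e^{-n}))$. Also, $p$ is within $O(e^{-n})$ in total variation of the law of $(W,F(W)+V)$, where $(W,V)\sim\gamma$.*

Under this last law, a measurement at level $s$ is $Y=(Y',Y_3)$, where
$$Y'=(Y_1,Y_2)=\big(W+sG_1,\ F_0(W)+\tau G_2\big),\qquad Y_3=F_1(W)+\tau G_3,\qquad\tau^2=1+s^2.$$

**Lemma 2 (A critical window).** *There are a realization of $F_0$ satisfying (3.2) and an interval $\mathcal I\subset[1,C]$ of length $cn^{-1/3}$ such that, uniformly in $s\in\mathcal I$:*

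1. *any list of at most $e^{\sqrt n}$ points computed from $Y'$ contains a point within $\sqrt n/4$ of $W$ with probability $o(1)$;*
2. *some randomized list of at most $e^{3n^{2/3}}$ points of $B(0,3\sqrt n)$, computed from $Y'$, contains a point within $\rho\sqrt n$ of $W$ with probability $1-o(1)$.*

We fix this $F_0$. The next lemma says that no subspace of moderate dimension captures the features of $W$.

**Lemma 3 (Uncertainty forces high rank).** *For $s\in\mathcal I$, there is an event $\Omega$ of probability $1-o(1)$, determined by $(W,Y')$, with the following property. If $\Pi$ is a random orthogonal projection of rank at most $n^{\log n}$, independent of $W$ given $Y'$, then*
$$\mathbb E\big[\mathbf 1_\Omega\|\Pi\Phi_T(W)\|^2\big]\le3n^{-3}.$$

The three lemmas are proved in Appendix B.

### 3.2 Proof of Theorem 1

The random energy is (3.1), conditioned on (3.2). The conditioning changes probabilities by $o(1)$. So does drawing $X$ and the oracle's samples from the law in Lemma 1. We make both simplifications.

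**The posterior mean finds $W$.** Form the list of Lemma 2(2). It is independent of $(\mathsf G_1,G_3)$. Condition on the list and on $W$, with $|W|\le3\sqrt n$. For $w$ in the list, $a^{-2}\langle Y_3,F_1(w)\rangle$ is a sum of $n$ independent products of Gaussians, with mean $nK_T(w,W)$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all these sums are within $CT^2n^{5/6}$ of their means.

Some point of the list has $K_T\ge e^{-T\rho^2/2}=n^{-1/20}$. The maximizer $\hat w$ of the sums therefore has $K_T(\hat w,W)\ge n^{-1/20}/2$, which gives $|\hat w-W|^2\le(\rho^2+o(1))n$.

Since $|\hat w|\le3\sqrt n$ and $\mathbb E|W|^4\le Cn^2$, the mean squared error of $\hat w$ is at most $(\rho^2+o(1))n$. The posterior mean under $p$ does at least as well. By Markov's inequality,
$$\mathbb P\big(|\mathbb E[W|Y]-W|>\sqrt n/8\big)\le0.02.\tag{3.3}$$

**The algorithm does not find $W$.** Give it $F_0$. A query is then answered by the values of $\mathsf G_1$ on at most $n+2$ vectors: $\Phi_T(w)$, its $n$ partial derivatives, and one feature vector for the sample. Reveal those values. Let $\Pi$ project onto the span of all the vectors used. For $Q\le d^{c\log d}$, its rank is at most $n^{\log n}$.

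Let $\mathbb P_0$ be the experiment in which $Y_3\sim\mathcal N(0,(\tau^2+a^2)I)$ is independent of everything else. Under $\mathbb P_0$, the transcript is independent of $W$ given $Y'$. By Lemma 2(1), the first block of the output is at distance at least $\sqrt n/4$ from $W$ with probability $1-o(1)$.

We transfer this conclusion to the true experiment $\mathbb P$. Put $\epsilon=\|\Pi\Phi_T(W)\|^2$ and $M=\mathsf G_1\Pi\Phi_T(W)$. Orthonormalize the queried vectors in order, obtaining $e_1,e_2,\dots$. Under $\mathbb P_0$, each $\mathsf G_1e_i$ is standard Gaussian given $W$ and the past. Thus $M=\sum_i\langle e_i,\Phi_T(W)\rangle\mathsf G_1e_i$ is a martingale sum, and Lemma 3 gives
$$\mathbb E_0[\mathbf 1_\Omega|M|^2]=n\,\mathbb E_0[\mathbf 1_\Omega\,\epsilon]\le3n^{-2}.$$

Given the transcript, $\mathsf G_1$ is still isonormal on the kernel of $\Pi$ under $\mathbb P_0$. Integrate it out. On $\{|W|\le3\sqrt n\}$, the likelihood ratio of the pair ($W$, transcript) is
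$$L=\frac{\mathcal N\big(Y_3;\,aM,\ (\tau^2+a^2(1-\epsilon))I\big)}{\mathcal N\big(Y_3;\,0,\ (\tau^2+a^2)I\big)}.$$
In $\mathbb P_0$-probability, $|M|=O(n^{-1})$, $\epsilon=O(n^{-3})$ and $|Y_3|=O(\sqrt n)$. Hence $L\to1$, and the total variation distance $\mathbb E_0(1-L)_+$ tends to zero.

So the output also misses $W$ by $\sqrt n/4$ under $\mathbb P$. With (3.3), we get $|\hat x-\mathbb E[X|Y]|\ge\sqrt n/8$ with probability at least $0.9$. ∎

## 4 A nearly exponential lower bound

**Theorem 2.** *For every $q\in[64,d]$, there is a random regular energy with $C_{\rm P}\le Cq^2\log d$ that is $\exp(c\,d\log q/\log d)$-hard at every level in $[20,40]$.*

With $q=64$ we have $C_{\rm P}=O(\log d)$ and a lower bound $e^{\Omega(d/\log d)}$. With $q=d^\varepsilon$ the bound is $e^{\Omega(\varepsilon d)}$. In both cases Langevin MCMC is polynomial by Proposition 1, and the total error in Proposition 2 is $\Omega(d)$.

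### 4.1 A hidden torus and a funnel

The target concentrates near a randomly embedded torus. We need the embedding to have finite range of dependence, so that queries are local. We also need the torus to have a large spectral gap. A suitable lattice gives both.

Let $n=\lfloor\varepsilon_0d/\log d\rfloor$ for a small constant $\varepsilon_0$. Choose a lattice $\Lambda\subset\mathbb R^n$ of covolume $q^n$ such that
$$\Lambda\cap[-4,4]^n=\{0\},\qquad\Lambda^*\cap B\big(0,\sqrt n/(5q)\big)=\{0\}.$$
To see that it exists, recall Siegel's (1945) theorem: a Haar-random lattice has on average $\operatorname{vol}(A)/\text{covolume}$ nonzero points in a set $A$. Its dual is also Haar-random. The two expected counts here are at most $(8/q)^n$ and $(\sqrt{2\pi e}/5)^n$.

By Fourier expansion, the uniform law on $\mathbb T=\mathbb R^n/\Lambda$ has Poincaré constant at most $q^2/n$.

Fix a smooth even function $\varphi\ge0$, supported in $[-1,1]$, with $\int\varphi^2=1$. In this section $\Phi(w)\in L^2(\mathbb T)$ is the translate of $\varphi^{\otimes n}$ centered at $w$. The kernel $K(w,w')=\langle\Phi(w),\Phi(w')\rangle$ vanishes unless $w'\in w+[-2,2]^n$. Let
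$$F(w)=d^{-1/2}\,\mathsf G\Phi(w)\in\mathbb R^d,$$
where $\mathsf G$ consists of $d$ independent isonormal processes.

**Lemma 4.** *There are absolute constants $c_0,C_0$ such that, if $\varepsilon_0$ is small, then with probability $1-o(1)$, for all $w,w'$,*
$$\begin{gathered}\|\nabla F(w)\|,\ \|\nabla^2F(w)\|\le C_0,\qquad|F(w)-F(w')|\ge c_0\min\{\operatorname{dist}(w,w'),1\},\\|\langle F(w),F(w')\rangle-K(w,w')|\le10^{-3}.\end{gathered}\tag{4.1}$$

Fix a small $r\le0.01$, depending only on $c_0$ and $C_0$, and set
$$\lambda=r^2/20,\qquad\xi=\lambda^{3/2}/4,\qquad\omega=\xi^3,\qquad\theta=\xi^2/20,\qquad\beta=d/\theta.$$
The energy of the tube around the torus, and that of a funnel leading to one of its points, are
$$a(x)=-\frac1\beta\log\int_{\mathbb T}\chi\Big(\frac{|x-F(w)|}{2r}\Big)e^{-\beta|x-F(w)|^2/2}dw,\qquad b(x)=3\lambda+\frac\lambda2|x-F(0)|^2.$$
Let $\Psi$ be the concave $C^2$ function with $\Psi(z)=z$ for $z\le-\omega$, with $\Psi(z)=0$ for $\omega\le z\le\infty$, and with $\Psi'(z)=\frac12\big(1-\sin\frac{\pi z}{2\omega}\big)$ in between. We join the two energies by a soft minimum:
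$$U=b+\Psi(a-b),\qquad f(x)=\beta\,U(x/\sqrt d).\tag{4.2}$$

**Lemma 5.** *When (4.1) holds, $f$ is regular and $C_{\rm P}\le Cq^2\log d$. The law of $X/\sqrt d$ is within $O(e^{-d})$ in total variation of that of $F(w)+\mathcal N(0,I/\beta)$, with $w$ uniform on $\mathbb T$.*

Both lemmas are proved in Appendix C. The main point is that the ridge between tube and funnel does not trap the dynamics. Wherever its gradient is small, it is strongly concave in the radial direction.

### 4.2 Proof of Theorem 2

The random energy is (4.2), conditioned on (4.1). As in Section 3.2, we ignore the conditioning and draw all samples from the law in Lemma 5. We divide all vectors by $\sqrt d$. Then
$$Y=F^*+\mathcal N\big(0,(s^2+\theta)I/d\big),\qquad F^*=F(w^*),$$
with $w^*$ uniform on $\mathbb T$. Let $Q\le q^{n/4}$.

**The posterior mean finds $X$.** By Dudley's bound, the covering estimate (C.1) and Gaussian concentration, with probability $1-o(1)$,
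$$\sup_w|\langle Y-F^*,F(w)\rangle|\le C\sqrt{\varepsilon_0}\le10^{-3}.$$
If $\hat w$ maximizes $\langle Y,F(w)\rangle$, then (4.1) gives $|F(\hat w)-F^*|^2\le0.006$. Since $\theta<10^{-6}$, the Bayes risk is at most $0.007$. Hence $|\mathbb E[X|Y]-X|\le0.4$ with probability at least $0.95$.

**The algorithm does not find $X$.** Take a copy $F'$ of the field, a vector $F^*\sim\mathcal N(0,I/d)$ and a uniform $w^*$, all independent. Gaussian conditioning lets us realize the true field as
$$F(w)=F'(w)+K(w,w^*)\big(F^*-F'(w^*)\big).\tag{4.3}$$
The two fields agree outside the box $B^*=w^*+[-2,2]^n$. Both satisfy (4.1) with probability $1-o(1)$.

Run the algorithm on $Y$ with the oracle built from $F'$. This run is independent of $w^*$, and it is independent of $F^*$ given $Y$. Given $Y$, the vector $F^*$ is Gaussian with mean $Y/(1+s^2+\theta)$ and covariance between $0.99I/d$ and $I/d$. Therefore, with probability $1-o(1)$:

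- the output is at distance at least $0.9$ from $X$;
- every query $x$ with $|x|\le1.1$ satisfies $|\langle x,F^*\rangle|<0.1$.

For the second claim, the conditional mean has norm at most $0.055$ with high probability. Each query then fails with probability at most $2e^{-cd}$, and $Q\le e^{\varepsilon_0d/4}$.

It remains to show that the true oracle gives the same answers. The point $0$ and the latent points of the samples avoid $B^*$, except with probability $(Q+1)(4/q)^n$. Outside that event, the two energies agree near a query $x$ unless $x$ is within $0.05$ of $F(w)$ or $F'(w)$ for some $w\in B^*$.

In that case $|x|\le1.1$, and the corresponding inner product exceeds $0.9$. By (4.3), the box $B^*$ then meets
$$A_x=\{w:|\langle x,F'(w)\rangle|\ge0.4\}.$$
This set cannot contain ten points with pairwise vanishing $K$. Otherwise a signed sum of their images would give $4\le1.1\sqrt{10.1}$, which is false. So $A_x$ is covered by nine translates of $[-2,2]^n$.

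The set $A_x$ is independent of $w^*$, so it meets $B^*$ with probability at most $9(8/q)^n\le9q^{-n/2}$. A union bound shows that the two runs coincide with probability $1-o(1)$. Thus $|\hat x-\mathbb E[X|Y]|\ge1/2$ with probability at least $0.9$. In the original units this distance is $\sqrt d/2$. ∎

## 5 Hard levels are rare under a log-Sobolev inequality

The window in Theorem 1 shrinks with $d$, while the one in Theorem 2 does not. This difference is necessary.

**Theorem 3.** *Fix $\kappa,\varepsilon>0$. For regular $f$ with $C_{\rm LS}\le\kappa$, polynomially many queries suffice to construct denoisers $\hat x_s$ such that, with probability $1-o(1)$,*
$$\int_0^\infty\mathbb E\big|\hat x_s(X+sG)-\mathbb E[X|X+sG]\big|^2\,\frac{ds}{s^3}\le\varepsilon d .$$
*The degree of the polynomial depends on $\kappa$ and $\varepsilon$.*

*Proof.* Here $C$ may depend on $\kappa$. By (A.1) and Talagrand's inequality, a number $k$ of Langevin steps that does not depend on $d$ reaches squared Wasserstein distance $C\varepsilon d$ from $p$. Write the output as $\Theta_f(\zeta)$, with $\zeta$ standard Gaussian in $\mathbb R^{(k+1)d}$.

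The map $H_f=(\Theta_f,\nabla f\circ\Theta_f)$ is Lipschitz, with a constant $L$ independent of $d$. Its Hermite tail beyond degree $j$ therefore has squared norm at most $2dL^2/j$. This is at most $\varepsilon d$ for some $j$ independent of $d$.

There are polynomially many remaining coefficients. By hypercontractivity, their Monte Carlo estimates have polynomial variance. Estimate this low-degree part to $L^2$ error $1$. Then choose a regular $\hat f$ with $C_{\rm LS}\le\kappa$ whose low-degree part is within $2$ of the estimate. It satisfies $\mathbb E|H_f-H_{\hat f}|^2\le C\varepsilon d$.

Both gradients are Lipschitz, so $\mathbb E_p|\nabla f-\nabla\hat f|^2\le C\varepsilon d$. The log-Sobolev inequality for $\hat p\propto e^{-\hat f}$ gives ${\rm KL}(p\|\hat p)\le C\varepsilon d$. Let $\hat x_s$ be the posterior mean under $\hat p$. By the mismatched estimation identity (Verdú, 2010), the integral in the theorem equals ${\rm KL}(p\|\hat p)$. Rescaling $\varepsilon$ finishes the proof. ∎

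## 6 Conclusion

The reduction to log-concave sampling can turn a polynomial problem into a superpolynomial one at bounded condition number. It can turn it into a nearly exponential one when the Poincaré constant is logarithmic. Thus no score estimator is efficient on all the targets that Langevin MCMC handles, and accurate sampling of the log-concave links is not an optimal strategy in general.

The results have two limitations. **(I)** They concern the true scores and links. As Montanari and Vu (2025) point out, a process with inaccurate scores can still output correct samples. **(II)** The rates are not known to be sharp. We do not know whether $d^{O(\log d)}$ queries always suffice when the log-Sobolev constant is bounded, or whether Theorem 2 holds with a bounded Poincaré constant. Theorem 3 bounds queries only, and says nothing about running time.

## A Preliminaries and proofs for Section 2

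The functional inequalities cited by name can be found in Bakry et al. (2014).

### A.1 Proposition 1

The Hessian of the negative log-density of a link is $\sigma^{-2}I-\sigma^{-4}{\rm cov}(X|y_{1:t})$ (Saremi et al., 2024). The posterior is proportional to $\exp(-\alpha'|x-\mu|^2/2-h(x))$ for some $\alpha'\ge1$ and $\mu$. For a unit vector $e$, let $v=\langle e,X-\mu\rangle$. Integration by parts gives
$$\alpha'\,\mathbb Ev^2=1-\mathbb E[v\,\partial_eh]\le1+C\sqrt{d\,\mathbb Ev^2}.$$
Hence the posterior covariance is at most $CdI$, which proves the first claim.

For the second, let $\mathbb E_pg^2=1$. Apply the Gaussian log-Sobolev inequality to $ge^{-h/2}$ to get
$$\operatorname{Ent}_pg^2\le4\,\mathbb E_p|\nabla g|^2+\sup|\nabla h|^2+2\sup|h|\le4\,\mathbb E_p|\nabla g|^2+Cd .$$
Rothaus' inequality $\operatorname{Ent}g^2\le\operatorname{Ent}(g-\mathbb Eg)^2+2\operatorname{Var}g$ now gives $C_{\rm LS}\le4+CdC_{\rm P}$.

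If $\|\nabla^2f\|\le L$ and the step size satisfies $\eta\le1/(4L^2C_{\rm LS})$, Vempala and Wibisono (2019) show that the Langevin iterates satisfy
$${\rm KL}(p_k\|p)\le e^{-k\eta/C_{\rm LS}}\,{\rm KL}(p_0\|p)+8\eta dL^2C_{\rm LS}.\tag{A.1}$$
Regularity gives ${\rm KL}(\gamma\|p)\le Cd$, and the claim follows. ∎

### A.2 A uniform bound for Gaussian maps

Let $\mathsf G$ consist of $D$ independent isonormal processes on a Hilbert space. Let $\mathcal S$ be a subset of radius $C$ whose $\eta$-covering numbers are at most $(A/\eta)^k$ for $\eta\le1$, where $A\ge2$. The matrix deviation inequality and Dudley's bound (Vershynin, 2018, Sections 9.1 and 8.1) give, with probability at least $1-2e^{-k}$,
$$\sup_{v\in\mathcal S}\big||\mathsf Gv|-\sqrt D\,\|v\|\big|\le C\sqrt{k\log A}.\tag{A.2}$$
All our fields have smooth covariances. We use their smooth versions, for which $\mathsf G$ commutes with differentiation.

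## B Proofs for Section 3

### B.1 Lemma 1

The directional derivatives of $\Phi$ up to order three are bounded by an absolute constant. Apply (A.2) to the derivatives of order at most two on $B(0,6\sqrt T)$, with $k=3n$ and $A=CT$. Before the cutoff, this gives
$$\|\nabla^jF_1\|\le Ca\sqrt{n\log T}\,(T/n)^{j/2}\le Cn^{(1-j)/2}\quad\text{on }B(0,6\sqrt n).$$
The same argument applies to $F_0$, and the cutoff preserves these bounds. This proves (3.2).

Applying (A.2) to differences also gives, for large $T_0$ and with probability $1-o(1)$,
$$|F_0(w)-F_0(w')|\ge10\sqrt D\quad\text{if }|w|,|w'|\le3\sqrt n\text{ and }|w-w'|\ge\sqrt n/2.\tag{B.1}$$

Write $f=|S|^2/2$ with $S(w,u)=(w,u-\chi F)$. The map $\chi F$ satisfies the bounds (3.2) and vanishes for $|u|\ge2R\sqrt n$. Hence $h=-\langle u,\chi F\rangle+|\chi F|^2/2$ has $\|\nabla^jh\|\le Cn^{1-j/2}$ for $j\le2$, and $f$ is regular.

For large $R$, the map $u\mapsto\chi F$ is $\frac12$-Lipschitz, with derivative of rank at most one. So $S$ is a bi-Lipschitz diffeomorphism with Jacobian in $[\frac12,\frac32]$. The image of $p$ under $S$ has density between $\frac13$ and $3$ relative to $\gamma$. The Holley–Stroock principle and the Lipschitz bound on $S^{-1}$ give $C_{\rm LS}\le C$.

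Finally, $(2\pi)^{-d/2}e^{-f}$ equals the density of $(W,F(W)+V)$ on $\{|u|\le R\sqrt n\}$. For large $R$, both have mass at most $e^{-n}$ outside this set. ∎

### B.2 Lemma 2

Let $\nu$ be the posterior of $W$ given $Y'$, for known $F_0$. Let $\nu_1$ be the posterior given $Y_1$ alone. For $s\ge1$, $\nu_1$ is an isotropic Gaussian with variance at least $\frac12$. By Anderson's inequality, every ball of radius $\sqrt n/2$ has measure at most
$$\mathbb P(\chi^2_n\le n/2)\le e^{-0.09n}\tag{B.2}$$
under both $\nu_1$ and $\gamma$.

**Step 1: an overlap gap.** Let $A=\{w:\rho\sqrt n<|w-W|\le\sqrt n/2\}$. Put $v=\tau^2+100$, and let $\phi$ be the density of $\mathcal N(0,vI_D)$. We have
$$\nu(A)=\frac{\int_A\mathcal N(Y_2;F_0(w),\tau^2I)\,\nu_1(dw)}{p(Y_2|Y_1)}.$$
Since $\phi$ is a probability density, the denominator is at least $e^{-n/100}\phi(Y_2)$, except with probability $e^{-n/100}$.

For the numerator, treat $F_0$ as random and condition on $(W,F_0(W),Y')$. Except with probability $e^{-cn}$, we have $|W|\le2\sqrt n$ and $|Y_2|,|F_0(W)|\le2\sqrt{vD}$. For $w\in A$, put $k=K_{T_0}(w,W)\le e^{-T_0\rho^2/2}$. The conditional mean of the integrand is
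$$\mathcal N\big(Y_2;\,kF_0(W),\,(v-100k^2)I\big)\le\phi(Y_2)\,e^{Dk^2+k|Y_2||F_0(W)|/v}\le\phi(Y_2)\,e^{5kD}.$$
As $D\le T_0n$, we have $5kD\le0.02n$ for large $T_0$. By (B.2) and Markov's inequality,
$$\nu(A)\le e^{-0.05n}\quad\text{with probability }1-e^{-cn}.\tag{B.3}$$

By a union bound and Markov's inequality again, we can fix one $F_0$ satisfying (3.2) and (B.1) for which (B.3) holds, with a smaller $c$, at every grid point $s\in[1,n]\cap n^{-1}\mathbb Z$.

**Step 2: concentration.** Let $\ell_s=-\log\nu\big(B(W,\sqrt n/2)\big)$. Writing $w=W+z$, we have
$$\ell_s=\log\int e^{H(z)}dz-\log\int_{|z|\le\sqrt n/2}e^{H(z)}dz,$$
where
$$H(z)=-\frac{|W+z|^2}2-\frac{|sG_1-z|^2}{2s^2}-\frac{|\tau G_2+F_0(W)-F_0(W+z)|^2}{2\tau^2}.$$
Let $\zeta=(W,G_1,G_2)$. For $s\ge1$, (3.2) gives
$$|\nabla_\zeta H|^2+|\partial_sH|\le C(|\zeta|^2+|z|^2+n).$$
Derivatives of $\ell_s$ are differences of two Gibbs averages of derivatives of $H$. In the restricted average, $|z|^2\le n/4$. In the full average, $\mathbb E|z|^2\le4n$, because a posterior draw has marginal law $\gamma$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\ell_s\le Cn$. Also, $s\mapsto\mathbb E\ell_s$ is $Cn$-Lipschitz.

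**Step 3: the two ends.** Let $s=1$. With probability $1-o(1)$, both $W$ and a posterior draw satisfy $|w|\le2\sqrt n$ and $|Y_2-F_0(w)|\le2\sqrt D$. By (B.1) they are within $\sqrt n/2$ of each other. So $\ell_1\le1$ with probability $1-o(1)$, and Step 2 gives $\mathbb E\ell_1\le C\sqrt n$.

For a fixed ball $B$, we have $\mathbb E\,\nu(B)=\gamma(B)$. The Donsker–Varadhan inequality and (B.2) then give
$$\mathbb E\ell_s\ge0.09n-I(W;Y')\ge0.09n-Cn/s^2 .$$
Hence $\mathbb E\ell_{s_*}=n^{2/3}$ for some $s_*\in[1,C]$. By Step 2, on an interval $\mathcal J=[s_*,s_*+cn^{-1/3}]$,
$$\tfrac12n^{2/3}\le\ell_s\le2n^{2/3}\quad\text{with probability }1-o(1).$$
Let $\mathcal I$ be the left half of $\mathcal J$.

**Step 4: the lists.** If $|w-W|\le\sqrt n/4$, then $\nu(B(w,\sqrt n/4))\le e^{-\ell_s}$. Given $Y'$, the probability that $W$ lies in one of $e^{\sqrt n}$ given balls, each of posterior mass at most $e^{-n^{2/3}/2}$, is $o(1)$. This proves the first claim.

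For the second, add noise to $Y'$ to reach a grid level in the right half of $\mathcal J$. At that level, (B.3) gives $\nu(B(W,\rho\sqrt n))\ge\frac12e^{-2n^{2/3}}$ with probability $1-o(1)$. Take $\lfloor e^{3n^{2/3}}\rfloor$ independent posterior draws and project them onto $B(0,3\sqrt n)$. ∎

### B.3 Lemma 3

Put $\delta=n^{-1/8}$ and $\eta=\exp(-n^{1/8})$. We first split the posterior $\nu$ into cells that are thin in every direction.

**The partition.** Build a tree of pairs $(A,\mu)$, with root $(B(0,2\sqrt n),0)$. To process a node, look for a unit vector $e$ such that the remaining part of $A$ in the half-space $\{\langle e,w-\mu\rangle>\delta\sqrt n\}$ has mass greater than $\eta\,\nu(A)$. If there is one, remove that part and make it a child with center $\mu'=\mu+\delta\sqrt n\,e$. Repeat until there is none. Searching a countable dense set of directions makes the construction measurable in $Y'$.

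What remains of $A$ is a cell with center $\mu$. We keep it if its mass is at least $\sqrt\eta\,\nu(A)$.

A node has at most $1/\eta$ children. On a child, $|w-\mu'|^2<|w-\mu|^2-\delta^2n$, so the depth is at most $4/\delta^2$. There are thus at most $2\eta^{-4/\delta^2}\le e^{\sqrt n}$ cells. The discarded cells have total mass at most $5\sqrt\eta/\delta^2=o(1)$.

In a kept cell, the residual $z=W-\mu$ satisfies $|z|\le2\sqrt n$ and
$$\mathbb P\big(|\langle e,z\rangle|>\delta\sqrt n\ \big|\ Y',\text{cell}\big)\le2\sqrt\eta\quad\text{for every unit vector }e.\tag{B.4}$$
Let $\Omega$ be the event that $W$ lies in a kept cell and $|z|\ge\sqrt n/4$. Lemma 2(1), applied to the list of centers, gives $\mathbb P(\Omega)=1-o(1)$.

**The features.** Condition on $Y'$, $\Pi$ and a kept cell. Since $K_T$ is translation invariant, $\Phi_T(\mu+z)=U_\mu\Phi_T(z)$ for a unitary operator $U_\mu$. Split $\Phi_T(z)=\Phi_{\rm lo}(z)+\Phi_{\rm hi}(z)$ into tensor degrees at most $T/32$ and above $T/32$.

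The squared norms of the components of $\Phi_T(z)$ form a Poisson law with mean $T|z|^2/n$. On $\Omega$ this mean is at least $T/16$, so
$$\|\Phi_{\rm lo}(z)\|^2\le e^{-T/128}\le n^{-3}.$$

Let $z'$ be an independent copy of $z$. By (B.4), $|\langle z,z'\rangle|\le2\delta n$ except with probability $2\sqrt\eta$. When this holds,
$$|\langle\Phi_{\rm hi}(z),\Phi_{\rm hi}(z')\rangle|\le\sum_{j>T/32}\frac{(2T\delta)^j}{j!}\le2n^{-T/320},$$
where we used $2T\delta\le n^{-1/10}$. The operator $\Sigma=\mathbb E[\Phi_{\rm hi}(z)\otimes\Phi_{\rm hi}(z)]$ therefore satisfies
$$\|\Sigma\|_{\rm HS}^2\le2\sqrt\eta+4n^{-T/160}\le n^{-2\log n}.$$
By Cauchy–Schwarz,
$$\mathbb E\|\Pi U_\mu\Phi_{\rm hi}(z)\|^2\le\sqrt{\operatorname{rank}\Pi}\;\|\Sigma\|_{\rm HS}\le n^{-(\log n)/2}.$$
Combining the two parts gives the bound $2n^{-3}+2n^{-(\log n)/2}\le3n^{-3}$. ∎

## C Proofs for Section 4

### C.1 Lemma 4

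For $\eta\le1$, a ball of radius $\eta/2$ embeds in $\mathbb T$ and contains a cube of side $\eta/\sqrt n$. The $\eta$-covering number of $\mathbb T$ is therefore at most
$$q^n(\sqrt n/\eta)^n\le(d^2/\eta)^n.\tag{C.1}$$

By Plancherel, $\|\partial_e^j\Phi\|^2=\mathbb E\langle\zeta,e\rangle^{2j}$, where $\zeta$ has independent symmetric coordinates with density proportional to $|\hat\varphi|^2$. For a unit vector $e$ and $j=1$, this equals $\int\varphi'^2$. For $j\le3$ it is bounded, by Rosenthal's inequality. Hölder's inequality handles mixed derivatives.

The function $\varphi*\varphi$ is compactly supported and has a unique, nondegenerate maximum at $0$, equal to $1$. So $0\le\varphi*\varphi(u)\le e^{-cu^2}$. At most one lattice translate contributes to $K$, which gives $0\le K(w,w')\le e^{-c\operatorname{dist}(w,w')^2}$.

Apply (A.2), with $k=3n$ and $A=Cd^2$, to the first two derivatives of $\Phi$ and to $\Phi(w)\pm\Phi(w')$. The map $d^{-1/2}\mathsf G$ preserves all these norms up to an additive $C\sqrt{\varepsilon_0}$. This gives the derivative bounds and, by polarization, the bound on inner products.

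It also gives $|\partial_eF|\ge c$. Taylor's formula then proves the lower bound on $|F(w)-F(w')|$ up to a small absolute distance. Beyond that distance, the bound on $K$ proves it. ∎

### C.2 Lemma 5

We work with the measure $d\mu=e^{-\beta U}dx$ and rescale at the end. Let $\delta(x)=\operatorname{dist}(x,F(\mathbb T))$.

**Step 1: the tube.** Since $\operatorname{vol}\mathbb T\le e^d$, we have $a\ge\delta^2/2-\theta$ everywhere. We claim that wherever $\delta\le r$,
$$a\le\delta^2/2+\theta,\qquad|\nabla a|=\delta+o(1),\qquad-CI\preccurlyeq\nabla^2a\preccurlyeq2I.\tag{C.2}$$

Let $F(w_0)$ be a nearest point to $x$. By (4.1), only the ball $B=B(w_0,6r/c_0)$ contributes to $a$ near $x$. For small $r$, this ball has volume at most $1$. On it, the Hessian of $w\mapsto|x-F(w)|^2/2$ is
$$\nabla F^\top\nabla F-\langle x-F,\nabla^2F\rangle,$$
which lies between $\frac12c_0^2I$ and $2C_0^2I$.

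Define $a_0$ like $a$, but integrating over $B$ without the cutoff. Restricting the integral to a cube of side $\beta^{-1/2}$ around $w_0$ gives
$$e^{-\beta a_0}\ge e^{-\beta\delta^2/2-C_0^2n}\beta^{-n/2}\ge e^{-\beta\delta^2/2-d/2}\ge e^{-\beta r^2}.$$
The difference $e^{-\beta a}-e^{-\beta a_0}$ involves only points with $|x-F(w)|\ge2r$. It is $O(\beta^2e^{-2\beta r^2})$, together with its first two derivatives. So $a$ and $a_0$ agree to second order, up to $o(1)$.

Under the Gibbs measure on $B$, we have $\nabla a_0=x-\mathbb EF$ and $\nabla^2a_0=I-\beta\,{\rm cov}(F)$. This measure is $(\beta c_0^2/2)$-strongly log-concave with mode $w_0$. Hence $\mathbb E|w-w_0|^2\le2n/(\beta c_0^2)=o(1)$. The Brascamp–Lieb inequality gives $\beta\,{\rm cov}(F)\preccurlyeq2(C_0/c_0)^2I$. This proves (C.2).

**Step 2: regularity.** Let $z=a-b$ and $\eta=\Psi'(z)\in[0,1]$. If $z\le\omega$, then $a$ is finite, so $|x-F(0)|\le3$ and $b\le7.5\lambda$. It follows that $\delta^2/2\le7.5\lambda+\omega+\theta<r^2/2$. Thus (C.2) applies, and $|\nabla z|\le1$. If $z>\omega$, then $U=b$ near $x$.

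Everywhere, therefore,
$$\nabla U=\nabla b+\eta\nabla z,\qquad-CI\preccurlyeq\nabla^2U\preccurlyeq2I-|\Psi''(z)|\,\nabla z\nabla z^\top,\tag{C.3}$$
with the terms in $\nabla z$ omitted when $z>\omega$. Since $\Psi(z)$ is bounded, $f$ is regular with $\alpha=\lambda/\theta$.

Call $\mathcal K=\{z\le-\omega\}$ the *core*. We have $U\le a$, with equality on the core. Outside it $U\ge b-\omega$, so
$$\mu(\mathcal K^c)\le e^{-2\beta\lambda}\big(2\pi/(\beta\lambda)\big)^{d/2}\le e^{-d}(2\pi/\beta)^{d/2}.$$
The cutoff in $a$ removes at most a fraction $e^{-d}$ of the Gaussian kernel. These two facts prove the total variation claim.

**Step 3: no traps outside the core.** Let $x\notin\mathcal K$, and let $e$ be the unit vector from $F(0)$ toward $x$. We claim that
$$5\xi^{-2}|\nabla U|^2+|\Psi''(z)|(\partial_ez)^2\ge5.\tag{C.4}$$
Since $a>2\lambda$, (C.2) gives $\delta\ge\sqrt{2\lambda}$. Hence $\partial_eb=\lambda|x-F(0)|\ge4\xi$.

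If $|\nabla U|\ge\xi$, the claim holds. Otherwise $|z|<\omega$, and $|\nabla a|\ge4\xi$ by (C.2). From
$$\partial_eU=\partial_eb+\eta\,\partial_ez\qquad\text{and}\qquad\nabla U=\nabla a-(1-\eta)\nabla z,$$
we see that $\eta$, $1-\eta$ and $|\partial_ez|$ are all at least $3\xi$. As $|\Psi''|=\frac\pi{2\omega}\sqrt{\eta(1-\eta)}$, the second term of (C.4) is at least $27\xi^3/\omega=27$.

**Step 4: a Hardy inequality.** For a potential $P$ and a vector field $V$, expanding $\int|\nabla g-gV|^2e^{-P}\ge0$ gives
$$\int|\nabla g|^2e^{-P}\ge\int g^2\big(\langle\nabla P,V\rangle-\operatorname{div}V-|V|^2\big)e^{-P}.$$
Let $g$ be smooth, constant outside a compact set, and zero on $B(F(0),\sqrt\lambda/2)$.

First take $P=\beta U$ and $V=5\xi^{-2}\nabla U$. Using $\Delta U\le2d$ and $5\xi^{-2}\le\beta/2$, we get
$$\int|\nabla g|^2d\mu\ge\frac\beta2\int g^2\big(5\xi^{-2}|\nabla U|^2-1\big)d\mu .$$

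Next work on each ray from $F(0)$, with $P(\varrho)=\beta U(F(0)+\varrho e)-(d-1)\log\varrho$ and $V=P'/2$. The bracket is then at least $-P''/2$. On the support of $g$ we have $(d-1)/\varrho^2\le\beta$. Integrating over rays and using (C.3),
$$\int|\nabla g|^2d\mu\ge\frac\beta2\int g^2\big(|\Psi''(z)|(\partial_ez)^2-3\big)d\mu .$$

Adding the two inequalities and using (C.4) gives
$$\int_{\mathcal K^c}g^2d\mu\le\frac4\beta\int|\nabla g|^2d\mu+4\int_{\mathcal K}g^2d\mu .$$

The ball $B(F(0),\sqrt\lambda)$ lies in the core. Multiplying by a radial cutoff inside that ball therefore removes the condition that $g$ vanish near $F(0)$. This yields
$$\int g^2d\mu\le\frac8\beta\int|\nabla g|^2d\mu+6\int_{\mathcal K}g^2d\mu .\tag{C.5}$$

**Step 5: the Poincaré constant.** After normalization, $e^{-\beta a}$ is the law of $F(w)$ plus an independent $\beta$-strongly log-concave vector. Its Poincaré constant is at most $\kappa_0=C_0^2q^2/n+1/\beta$.

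Subtract from $g$ its mean under this law. Since $U\le a$, with equality on the core,
$$\int_{\mathcal K}g^2d\mu\le\int g^2e^{-\beta a}\le\kappa_0\int|\nabla g|^2e^{-\beta a}\le\kappa_0\int|\nabla g|^2d\mu .$$
With (C.5), the normalized measure $\mu$ has Poincaré constant at most $Cq^2/n$. Rescaling by $\sqrt d$ gives $C_{\rm P}\le Cq^2d/n\le Cq^2\log d$. ∎
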